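# One-Pass Linear Time Column Subset Selection at and below the Ratio $k+1$

Claude

*Autonomous unpublished manuscript*

## Abstract

The Column Subset Selection (CSS) problem asks for $k$ columns of an $n\times d$ matrix $A$ whose span minimizes the squared Frobenius residual. Zou et al. state a $53(k+1)$-approximation in $O(ndk^4\log k)$ time, and methods based on volume sampling reach the ratio $k+1$. We improve these results in two directions.

First, we show that the indices of exactly $k$ columns with ratio $(1+\epsilon)(k+1)$ can be recovered from a linear sketch. The algorithm makes one pass over arbitrary entry updates and stores $k^3\,\mathrm{poly}(\epsilon^{-1}\log d)$ numbers, independently of $n$. The previous ratio in this model was $O((k+1)!)$, with memory at least linear in $n$. A variant spends constant time per update and runs in $O(\mathrm{nnz}(A)+d)+\mathrm{poly}(k/\epsilon)$ total time.

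Second, with memory nearly linear in $d$, we obtain the ratio $k+\epsilon$ against the best column subset, in one pass and nearly input-sparsity time. Offline, this ratio is attained in linear time. We also prove that every streaming algorithm with a fixed ratio below $k+1$ needs $\Omega(d/k)$ bits. Thus $k+1$ is the exact threshold for sublinear memory. The main tool is a dimension-free stability bound for interpolation on a volume sample.

## 1 Introduction

Low-rank approximation is a basic tool for compressing high-dimensional data. The singular value decomposition (SVD) gives the smallest error, but its directions mix all features. When the representation should consist of actual features, one selects a few columns of the data matrix instead.

**Definition 1.1.** *Given $A\in\mathbb R^{n\times d}$ and $1\le k\le\min\{n,d\}$, the CSS problem is to find a set $\mathcal I$ of $k$ column indices minimizing*
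$$f(A,\mathcal I)=\|A-A_{\mathcal I}A_{\mathcal I}^\dagger A\|_F^2 .$$
*The minimum is denoted by $\mathrm{OPT}$.*

The problem is NP-hard [23]. Approximation ratios are usually proved against the lower bound $\Delta=\|A-A_k\|_F^2\le\mathrm{OPT}$, where $A_k$ is a best rank-$k$ approximation. Deshpande et al. [12] showed that volume sampling has expected error at most $(k+1)\Delta$, and that no smaller multiple of $\Delta$ is always attainable. Polynomial time algorithms with this ratio were given in [11, 15, 22].

Faster algorithms are also known. Adaptive sampling runs in linear time with ratio $(k+1)!$ [13]. Zou et al. [25] proposed a local search algorithm with stated ratio $53(k+1)$ and running time $O(ndk^4\log k)$. The ratio $(1+\epsilon)(k+1)$ can be obtained in nearly linear time by random projection [11]. It can be obtained in input-sparsity time by combining fast low-rank approximation [4, 6] with adaptive randomized pivoting [9, 14].

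Two limitations remain. First, these algorithms need memory that grows at least linearly with a dimension of $A$, and most of them read $A$ several times. For one pass over entry updates, Mahabadi et al. [19] obtained the ratio $O((k+1)!)$ with $n\cdot\mathrm{poly}(k,\log nd)$ memory. Second, the lower bound of [12] concerns $\Delta$ and does not exclude a better ratio against $\mathrm{OPT}$. To our knowledge, no linear time algorithm has been shown to have a ratio below $k+1$.

### 1.1 Our Contribution

A small sketch can identify important columns, but it reveals them only with noise from other columns. This is a serious obstacle when exactly $k$ columns must be chosen, because the chosen columns may be nearly dependent. A set that looks good in the sketch can then be useless in $A$. We show that this rarely happens for a volume sample, once the total noise is below a constant independent of $k$ (Lemma 3.4). Our results are as follows.

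- We give a one-pass algorithm with error $(1+\epsilon)(k+1)\Delta$. It can use either $k^3\,\mathrm{poly}(\epsilon^{-1}\log d)$ memory or constant time per update (Theorem 3.5).
- We give a one-pass algorithm with error $(k+\epsilon)\mathrm{OPT}$ in nearly input-sparsity time (Theorem 3.6). Offline, the same bound holds in expectation and in linear time (Corollary 3.7).
- We prove that a fixed ratio below $k+1$ requires $\Omega(d/k)$ bits. In one pass, any finite ratio requires $\Omega(k^2)$ bits (Theorem 4.1).

Our algorithms output indices, as in Definition 1.1. The algorithm of [19] outputs noisy copies of the selected vectors, which by itself takes $nk$ numbers.

**Table 1:** Results for CSS with exactly $k$ columns, for constant $\epsilon$. The last ratio is against $\mathrm{OPT}$, and the others also hold against $\Delta$. The notation $\tilde O$ hides powers of $\log(nd)$.

| References | Ratio | Running time | One-pass memory |
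|---|---|---|---|
| [13] | $(k+1)!$ | $O(ndk)$ | – |
| [15] | $k+1$ | $O(n^2dk)$ | – |
| [25] | $53(k+1)$ | $O(ndk^4\log k)$ | – |
| [6] with [9] | $k+1+\epsilon$ | $O(\mathrm{nnz}(A))+(n+d)\,\mathrm{poly}(k)$ | – |
| [19] | $O((k+1)!)$ | polynomial | $\tilde O(n\,\mathrm{poly}(k))$ |
| Theorem 3.5(a) | $(1+\epsilon)(k+1)$ | $\tilde O(\mathrm{nnz}(A)+k^4)$ | $\tilde O(k^3)$ |
| Theorem 3.5(b) | $k+1+\epsilon$ | $O(\mathrm{nnz}(A)+d)+\mathrm{poly}(k)$ | $d^{0.01}\,\mathrm{poly}(k)$ |
| Theorem 3.6 | $k+\epsilon$ | $O((\mathrm{nnz}(A)+d\,\mathrm{poly}(k))\log d)$ | $\tilde O(d\,\mathrm{poly}(k))$ |

### 1.2 Related Work

Volume sampling from an approximate singular subspace is the adaptive randomized pivoting method of Cortinovis and Kressner [9], a randomized counterpart of Osinsky's algorithm [22]. Epperly [14] connected its error bound to the regression identity of Dereziński and Warmuth [10]. The expectation bound in Lemma 3.4 is this known result. The perturbation bound in that lemma is, to our knowledge, new. Anari et al. [1] gave fast volume samplers when entries of the Gram matrix are available.

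Our sketch is built from known components. Sparse embeddings are due to [6, 21], projection-cost preservation to [7], and its two-sided use in streams to [3]. Finding important items by random scaling is precision sampling [2], which was applied to vectors in [19] and to leverage scores in [20]. Recovering an index digit by digit follows [8].

Guessing part of an optimal solution is a standard technique, but done directly it multiplies the running time by at least $d$. Our $\Omega(k^2)$ bound follows the approach used for matrix rank in [5]. We use no lemma from [25].

## 2 Preliminaries

We write $M_{:j}$ for a column of $M$, $\mathbf e_j$ for a coordinate vector, and $\mathrm{nnz}(M)$ for the number of nonzero entries. Let $\Delta_k(M)=\|M-M_k\|_F^2$, so $\Delta=\Delta_k(A)$. All projections are orthogonal. Adding columns cannot increase $f$, so an output with fewer than $k$ indices is padded arbitrarily.

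The matrix starts at zero and receives a stream of updates $A_{ij}\leftarrow A_{ij}+x$, fixed independently of the algorithm's randomness. A stored matrix is a stream of $\mathrm{nnz}(A)$ updates. As usual, arithmetic has unit cost and an SVD takes cubic time. For integer streams whose entries stay polynomially bounded, our counters are integers of $O(\log(nd/\epsilon))$ bits, up to known scale factors.

**Definition 2.1.** *A random matrix $\Pi$ with $m\ge k$ rows is a $(k,\delta)$-sketch if $D=\Pi^\top\Pi-I$ satisfies:*

1. *For every fixed $U$ with at most $k$ orthonormal columns, $\Pr[\|U^\top DU\|_2>\delta]\le\delta$.*
2. *For all fixed vectors $x,y$, $\ \mathbb E(x^\top Dy)^2\le(\delta^3/k)\|x\|^2\|y\|^2$.*

We use two constructions from [21].

- CountSketch has $m=O(k^2/\delta^3)$, one nonzero per column, and needs $O(1)$-wise independent hashing.
- OSNAP has $m=k\,\mathrm{poly}(\delta^{-1}\log 2k)$, has $\mathrm{poly}(\delta^{-1}\log 2k)$ nonzeros per column, and needs $O(\log(k/\delta))$-wise independent hashing.

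For both, property 1 is the subspace embedding theorem of [21]. Property 2 follows from the standard variance bound $2\|x\|^2\|y\|^2/m$. The next lemma is a form of the result of [7]. (A proof is included in Appendix A.1.)

**Lemma 2.2.** *For a fixed $M$ and a $(k,\delta)$-sketch $\Pi$, with probability at least $1-4\delta$, every projection $P$ of rank at most $k$ satisfies*
$$\|\Pi M(I-P)\|_F^2=(1\pm5\delta)\|M(I-P)\|_F^2 .$$

If $Q$ has $r$ independent rows and $p$ columns, a *volume sample* of $Q$ is an $r$-set $\mathcal I$ drawn with probability $\det(Q_{\mathcal I})^2/\det(QQ^\top)$. It can be drawn in $O(pr^2)$ time, and it contains $j$ with probability $Q_{:j}^\top(QQ^\top)^{-1}Q_{:j}$ [16, 14].

## 3 One-Pass Linear Time Algorithm for CSS Problem

The algorithm first finds an implicit matrix $V$ whose row space approximates that of $A$. It then recovers a noisy sample of the columns of $V$, together with their indices. Finally, it draws several volume samples from the noisy columns and keeps the one with the smallest estimated error.

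Assume that $\epsilon$ is below a small absolute constant. Constants in $O(\epsilon)$ and $O(\delta)$ are absolute. Given an even integer $q\ge2$ and an integer base $b\ge2$, let $N$ be the least power of two with $N\ge d/\epsilon^6$, and set
$$\delta=\epsilon^6,\qquad \tau=\frac{\delta^5}{qk^{4/q}},\qquad \Lambda=\frac{1+\ln N}{\delta},\qquad g=\lceil\log_b(d+1)\rceil .$$
The number of buckets $K$ is the least power of two with $K\ge gk^2\Lambda^2/(\tau^2\delta^4)$.

Draw three mutually independent families indexed by $j\in[d]$:

- $q$-wise independent uniform values $u_j\in\{1/N,2/N,\dots,1\}$;
- 4-wise independent uniform signs $\sigma_j$;
- pairwise independent uniform buckets $h(j)\in[K]$.

Put $c_j=\sigma_j\lceil u_j^{-1/2}\rceil$. Let $H\in\mathbb R^{d\times K}$ have entries $H_{j,h(j)}=c_j$ and zeros elsewhere. Let $H^{(l,a)}$ be $H$ with row $j$ set to zero unless the $l$-th base-$b$ digit of $j$ is $a$. Note that $H=\sum_aH^{(1,a)}$. The vector $x_j=H_{:h(j)}/c_j$ serves as a noisy version of $\mathbf e_j$.

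---
**Algorithm 1** SketchCSS

**Input:** a stream of updates to $A$, and parameters $k,\epsilon,q,b$. **Output:** $k$ column indices.

1. Draw $H$ and independent $(k,\delta)$-sketches $\Pi,\Pi'\in\mathbb R^{m\times n}$ and $\Omega_1,\Omega_2,\Omega_3\in\mathbb R^{m\times d}$.
2. During the pass, maintain $\Pi AZ$ and $\Pi'AZ$ for $Z=\Omega_1^\top,\Omega_2^\top,\Omega_3^\top$ and for every $Z=H^{(l,a)}$.
3. Let $U$ contain the top $k$ left singular vectors of $\Pi A\Omega_1^\top$.
4. Compute the compact SVD $U^\top\Pi A\Omega_2^\top=U_1\Sigma_1W_1^\top$, of rank $r\le k$. Define $V=\Sigma_1^{-1}U_1^\top U^\top\Pi A$.
5. Return the output of Algorithm 2.

---
**Algorithm 2** Select

**Input:** the stored sketches and the implicit matrix $V$. **Output:** $k$ column indices.

1. Set $\mathcal J=\emptyset$. For each bucket $i$ with $\|VH_{:i}\|^2\ge\tau$:
   - Form the integer $j$ whose $l$-th digit maximizes $\|VH^{(l,a)}_{:i}\|$ over $a$. Skip the bucket unless $j\in[d]$ and $h(j)=i$.
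   - Set $\hat p_j=\min\{1,\|Vx_j\|^2/\tau\}$. Add $j$ to $\mathcal J$ if $u_j\le\hat p_j$.
2. Let $X$ have columns $x_j/\sqrt{\hat p_j}$, indexed by $j\in\mathcal J$. If $r=0$ or $\operatorname{rank}(VX)<r$, return any $k$ indices.
3. Draw $\lceil\epsilon^{-2}\rceil$ independent volume samples $\mathcal I$ of $VX$.
4. Return the sample minimizing $\|\Pi'\rho(X_{\mathcal I})\Omega_3^\top\|_F$, padded to size $k$, where $\rho(Y)=A-AY(VY)^{-1}V$.

---

The matrices $V$ and $X$ are never formed. Algorithm 2 needs only $VH^{(l,a)}$, $V\Omega_3^\top$, $\Pi'AH$ and $\Pi'A\Omega_3^\top$, all of which are computable from the stored sketches.

The analysis has four steps. We show that $V$ is a good subspace (Lemma 3.1), that the sampled columns are recovered with little noise (Lemma 3.2), and that the true sampled columns represent $A$ well (Lemma 3.3). We then show that a volume sample tolerates the noise (Lemma 3.4). The proofs of these lemmas are given in Appendix A.1. Write $E=A-AV^\dagger V$ and $v_j=V_{:j}$.

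**Lemma 3.1.** *With probability $1-O(\delta)$, we have $\|VV^\top-I\|_2\le2\delta$ and $\|E\|_F^2\le(1+O(\delta))\Delta$.*

Fix such a $V$. It is independent of $H$, $\Pi'$ and $\Omega_3$. If $r=0$, then $E=A$ and every output is good, so assume $r\ge1$.

Let $w_j=1/\hat p_j$ for $j\in\mathcal J$, and $w_j=0$ otherwise. These weights depend on the noise, so we compare them with weights that depend only on $u_j$:
$$p_j^\pm=\min\{1,(1\pm\delta)\|v_j\|^2/\tau\},\qquad w_j^\pm=\mathbf 1[u_j\le p_j^\pm]/p_j^\mp .$$
Here $w_j^\pm=0$ if $v_j=0$. Let $X^*$ have the noiseless columns $\mathbf e_j/\sqrt{\hat p_j}$ for $j\in\mathcal J$.

**Lemma 3.2.** *With probability $1-O(\delta)$, we have $w_j^-\le w_j\le w_j^+$ for all $j$, and*
$$\|V(X-X^*)\|_F\le\delta,\qquad\|E(X-X^*)\|_F\le\delta\|E\|_F .$$

The sampled residual need not concentrate, since the sampling probabilities ignore $E$. The next lemma shows that the columns responsible carry almost no weight in $V$.

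**Lemma 3.3.** *There is a set $\mathcal W\subseteq[d]$ such that, with probability $1-O(\delta)$,*
$$\sum_jw_j^-v_jv_j^\top\succeq(1-O(\delta))I,\qquad\sum_{j\in\mathcal W}w_j^+\|v_j\|^2\le\delta,\qquad\sum_{j\notin\mathcal W}w_j^+\|E_{:j}\|^2\le(1+O(\delta))\|E\|_F^2 .$$

We now state the stability bound. The usual perturbation bound for an inverse requires noise smaller than the least singular value of the selected submatrix. The following lemma makes no assumption on that value.

**Lemma 3.4.** *Let $Q,Q'\in\mathbb R^{r\times p}$ and $F,F'\in\mathbb R^{n\times p}$. Suppose that $\kappa\ge1/2$, that $\delta$ is below a small absolute constant, and that*
$$QQ^\top\succeq\kappa^2I,\quad\|Q'-Q\|_F\le\delta,\quad\|F\|_F\le\phi,\quad\|F'-F\|_F\le\delta\phi .$$
*A volume sample $\mathcal I$ of $Q$ satisfies $\mathbb E\|F_{\mathcal I}Q_{\mathcal I}^{-1}\|_F^2\le r\phi^2/\kappa^2$. Moreover, with probability $1-O(\sqrt\delta)$, the matrix $Q'_{\mathcal I}$ is invertible and*
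$$\|F'_{\mathcal I}(Q'_{\mathcal I})^{-1}-F_{\mathcal I}Q_{\mathcal I}^{-1}\|_F=O(\delta^{1/4}\sqrt r\,\phi).$$

**Theorem 3.5.** *For $0<\epsilon<1/2$, there is a one-pass algorithm returning exactly $k$ indices such that, with probability at least $1-\epsilon$,*
$$f(A,\mathcal I)\le(1+\epsilon)(k+1)\|A-A_k\|_F^2 .$$
*Writing $\ell=\epsilon^{-1}\log(2d)$, it can be implemented with either of the following costs.*

*(a) Memory $k^3\,\mathrm{poly}(\ell)$, time $\mathrm{poly}(\ell)$ per update, and additional time $k^4\,\mathrm{poly}(\ell)$.*

*(b) For any fixed $\theta\in(0,1/2]$, time $O(1/\theta)$ per update, with memory and additional time $d^\theta\,\mathrm{poly}(k/\epsilon)$. On a stored matrix, the total time is $O(\mathrm{nnz}(A)+d)+\mathrm{poly}(k/\epsilon)$.*

*Proof.* We prove the guarantee for Algorithm 1 with $O(\epsilon)$ in place of $\epsilon$. Rescaling $\epsilon$ then gives the statement.

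Condition on the events of Lemmas 3.1–3.3. Set $Q=VX$ and $Q'=VX^*$. Obtain $F$ from $EX$, and $F'$ from $EX^*$, by setting the columns indexed by $\mathcal W$ to zero. Since $Q'Q'^\top=\sum_jw_jv_jv_j^\top$, the hypotheses of Lemma 3.4 hold with $\kappa=1-O(\delta)$ and $\phi=(1+O(\delta))\|E\|_F$.

A volume sample of $Q$ meets $\mathcal W$ with probability at most
$$\kappa^{-2}\sum_{j\in\mathcal W\cap\mathcal J}\|Q_{:j}\|^2\le2\kappa^{-2}(\delta+\delta^2)=O(\delta).$$
There are $\lceil\epsilon^{-2}\rceil$ samples and $\sqrt\delta=\epsilon^3$. Hence, with probability $1-O(\epsilon)$, all samples avoid $\mathcal W$ and satisfy the perturbation bound of Lemma 3.4.

By Markov's inequality, each sample satisfies
$$\|F_{\mathcal I}Q_{\mathcal I}^{-1}\|_F^2\le(1+\epsilon)r\phi^2/\kappa^2\tag{1}$$
with probability at least $\epsilon/2$. Thus some sample satisfies (1), except with probability $e^{-1/(2\epsilon)}=O(\epsilon)$.

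Substituting $A=AV^\dagger V+E$ gives $\rho(Y)=E-EY(VY)^{-1}V$. Therefore every sample satisfies
$$\rho(X_{\mathcal I})=E-F_{\mathcal I}Q_{\mathcal I}^{-1}V,\qquad\rho(X^*_{\mathcal I})=E-F'_{\mathcal I}(Q'_{\mathcal I})^{-1}V.\tag{2}$$
Since $EV^\top=0$, a sample satisfying (1) has
$$\|\rho(X_{\mathcal I})\|_F^2=\|E\|_F^2+\|F_{\mathcal I}Q_{\mathcal I}^{-1}V\|_F^2\le(1+O(\epsilon))(k+1)\Delta.\tag{3}$$

The samples are independent of $\Pi'$ and $\Omega_3$. Apply Lemma 2.2 with $P=0$ on each side of each $\rho(X_{\mathcal I})$. With probability $1-O(\epsilon)$, all norms compared in step 4 are accurate within a factor $1\pm O(\delta)$. So the returned sample also satisfies the bound in (3).

Finally, the columns of $A-\rho(X^*_{\mathcal I})$ lie in the span of $A_{\mathcal I}$. By (2) and Lemma 3.4,
$$\sqrt{f(A,\mathcal I)}\le\|\rho(X^*_{\mathcal I})\|_F\le\|\rho(X_{\mathcal I})\|_F+O(\delta^{1/4}\sqrt{k\Delta})\le(1+O(\epsilon))\sqrt{(k+1)\Delta}.$$

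**Running Time Analysis.** The algorithm stores $O(m^2+mgbK)$ counters and the hash functions. If the sketches have $s$ nonzeros per column, an update changes $O(s^2+sg)$ counters. Initialization and the work after the pass take $O(\epsilon^{-2}(m^3+kmgbK))$ time.

For (a), use OSNAP, $b=2$ and $q=2\lceil\log_22k\rceil$. Then $m=k\,\mathrm{poly}(\ell)$ and $K=k^2\,\mathrm{poly}(\ell)$, while $s$, $g$ and the hashing costs are $\mathrm{poly}(\ell)$.

For (b), use CountSketch, $q=2$ and $b=\lceil(d+1)^{\theta/2}\rceil$. Then $s=1$, $g=O(1/\theta)$ and $K=\mathrm{poly}(k/\epsilon)\log^2(2d)$, and hashing takes constant time. The total time follows from $d^\theta x\le d+x^2$. ∎

We next go below the ratio $k+1$. The idea is to replace $\Delta$ by a stronger lower bound on $\mathrm{OPT}$ that can still be evaluated from sketches. For a set $T$ of $t\le k$ linearly independent columns, define
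$$\Gamma_A(T)=\min\{\|(I-P)A\|_F^2:\ P\text{ is a projection},\ \operatorname{rank}P\le k,\ PA_T=A_T\}.$$
Equivalently, $\Gamma_A(T)=\Delta_{k-t}(A-A_TA_T^\dagger A)$.

**Theorem 3.6.** *For $1\le t\le k$ and $0<\epsilon<1/2$, there is a one-pass algorithm returning exactly $k$ indices such that, with probability at least $1-\epsilon$,*
$$f(A,\mathcal I)\le(k+1-t+\epsilon)\,\mathrm{OPT}.$$
*It uses $O(t\log(d/\epsilon))$ time per update, memory $d\log(2d)\,\mathrm{poly}(k/\epsilon)$, and additional time $d^t\log(2d)\,\mathrm{poly}(k/\epsilon)$.*

The case $t=1$ gives the last row of Table 1. For dense matrices with $n\ge d^{t-1}$, the ratio $k+1-t+\epsilon$ is also reached in nearly linear time.

*Proof.* It suffices to obtain the ratio $(1+O(\epsilon))(k+1-t)$ with probability $1-O(\epsilon)$, and then divide $\epsilon$ by $O(k)$. All sketches below are independent CountSketches with parameters $(k,\delta)$, and every left sketch $\Pi A$ is stored in full.

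*Estimating $\Gamma_A$.* Given sketches $\Pi,\Omega$ and a $t$-set $T$, let the estimate be $+\infty$ if $\Pi A_T$ has rank below $t$. Otherwise, let it be
$$\Delta_{k-t}\big((I-\Pi A_T(\Pi A_T)^\dagger)\,\Pi A\Omega^\top\big).$$
Dependent sets always receive $+\infty$.

Fix an independent $T$. With probability at least $1-\delta$, $\Pi A_T$ has rank $t$. By compactness of the set of projections,
$$\Gamma_A(T)=\lim_{z\to\infty}\Delta_k([A,\ zA_T]),$$
and the same holds for $\Pi A$. For each integer $z$, the conclusion of Lemma 2.2 holds for $[A,\ zA_T]$ with probability at least $1-4\delta$. With at least that probability, it holds for infinitely many $z$. Taking limits gives $\Gamma_{\Pi A}(T)=(1\pm5\delta)\Gamma_A(T)$.

Now apply Lemma 2.2 to $(\Pi A)^\top$ and $\Omega$. The estimate is then $(1\pm O(\delta))\Gamma_A(T)$ with probability $1-O(\delta)$. Take the median over $O(t\log(d/\epsilon))$ independent pairs $(\Pi,\Omega)$. With probability at least $1-\epsilon$, all medians are accurate.

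If all medians are infinite, then $\operatorname{rank}A<t$ and $\Delta=0$, so we use Theorem 3.5(b) directly. Otherwise, choose $T$ with the smallest median. Some optimal solution contains $t$ independent columns $T^*$, and $\Gamma_A(T^*)\le\mathrm{OPT}$. Hence
$$\Gamma_A(T)\le(1+O(\delta))\min_{T'}\Gamma_A(T')\le(1+O(\delta))\,\mathrm{OPT}.$$
If $t=k$, then $f(A,T)=\Gamma_A(T)$, and we return $T$.

*Completing $T$.* Take a further sketch $\Pi_0$ and set
$$M=I-A_T(\Pi_0A_T)^\dagger\Pi_0,\qquad A'=MA .$$
Write $A=A_TY+B+R$, where $\operatorname{rank}B\le k-t$, $A_T^\top R=0$ and $\|R\|_F^2=\Gamma_A(T)$. Let $U$ be an orthonormal basis for the span of $A_T$, and let $D=\Pi_0^\top\Pi_0-I$.

By Definition 2.1, with probability $1-O(\delta)$ we have $\|U^\top DU\|_2\le\delta$ and $\|U^\top DR\|_F\le\delta\|R\|_F$. Then $MA_T=0$, and
$$\Delta_{k-t}(A')\le\|MR\|_F^2=\|R\|_F^2+\|(I+U^\top DU)^{-1}U^\top DR\|_F^2\le(1+O(\delta))\Gamma_A(T).$$

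Apply Theorem 3.5(b) to $A'$ with $k-t$ columns, using sketches independent of all those above. They are available after the pass, because
$$\Pi A'=\Pi A-(\Pi A_T)(\Pi_0A_T)^\dagger(\Pi_0A),$$
and likewise for $\Pi'$. Let $\mathcal I'$ be the output. Since $A'$ and $A$ agree modulo the span of $A_T$,
$$f(A,T\cup\mathcal I')\le f(A',\mathcal I')\le(1+O(\epsilon))(k+1-t)\,\Gamma_A(T).\tag{4}$$

**Running Time Analysis.** An update changes one counter in each stored sketch. Once $\Pi A\Omega^\top$ is formed, each estimate takes $\mathrm{poly}(k/\epsilon)$ time, and there are at most $d^t$ sets $T$. The completion takes $d\,\mathrm{poly}(k/\epsilon)$ time. ∎

The following version has the form of the guarantee in [25]. It bounds the expected error, and its running time has no logarithm of $n$ or $d$. (The proof is given in Appendix A.1.)

**Corollary 3.7.** *For a stored matrix, in time $(\mathrm{nnz}(A)+n+d)\,\mathrm{poly}(k/\epsilon)$ one can select exactly $k$ columns with*
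$$\mathbb Ef(A,\mathcal I)\le\min\{(k+\epsilon)\,\mathrm{OPT},\ (k+1+\epsilon)\|A-A_k\|_F^2\}.$$

## 4 Lower Bounds

We show that the increase in memory between Theorems 3.5 and 3.6 is necessary. We use two facts from randomized communication complexity. Deciding whether two subsets of $[s]$ intersect requires $\Omega(s)$ bits [17]. A single message from which the receiver can recover any requested one of $s$ bits, with probability $2/3$, also requires $\Omega(s)$ bits [18].

**Theorem 4.1.** *Consider algorithms for integer streams with polynomially bounded entries that return $k$ indices with $f(A,\mathcal I)\le\alpha\,\mathrm{OPT}$ with probability at least $2/3$.*

*(a) If $d\ge k^3$, $d$ is sufficiently large, and $\alpha<(k+1)(1-2/d)$, then any such algorithm with $O(1)$ passes uses $\Omega(d/k)$ bits, even for $n=k+1$.*

*(b) For every finite $\alpha$, any such one-pass algorithm uses $\Omega(k^2)$ bits, even for $n=d=k+1$.*

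*Proof.* (a) Let $G=d(k+1)I-(d-1)\mathbf 1\mathbf 1^\top$ have order $k+1$ and columns $g_0,\dots,g_k$. Its eigenvalues are $k+1$ on $\mathbf 1$ and $d(k+1)$ on $\mathbf 1^\perp$. The squared distance from $g_i$ to $\mathbf 1^\perp$ is $k+1$. Its squared distance to the span of the other columns is
$$\frac1{(G^{-2})_{ii}}=\frac{(k+1)^3}{1+k/d^2}.$$

Let $s=\lfloor(d-k-1)/k\rfloor$, and let Alice and Bob hold $x,y\in\{0,1\}^s$. The matrix $A$ consists of the block $dG$, the columns $x_lg_i-y_lg_0$ for $i\in[k]$ and $l\in[s]$, and zero columns. Each player can generate their part of the updates.

Suppose that $x_l=y_l=1$. The $k$ columns with label $l$ span $\mathbf 1^\perp$, so
$$\mathrm{OPT}\le d^2(k+1)^2+d(k+1).$$
A solution using no label in the intersection consists of multiples of at most $k$ columns of $G$. Its error is at least $d^2(k+1)^3/(1+k/d^2)$, so its ratio is at least $(k+1)/(1+1/d)^2>\alpha$.

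Thus, when the sets intersect, a successful output contains a common label. The players simulate the algorithm and then check the output labels using $O(k\log d)=o(s)$ more bits. This decides intersection, so the memory is $\Omega(s)$.

(b) Let $p=\lfloor(k-1)/4\rfloor$. Alice holds $M\in\{0,1\}^{p\times p}$ and Bob holds $(i,j)$. Define
$$B(z)=\begin{pmatrix}I&M&0\\0&I&\mathbf e_j\\\mathbf e_i^\top&0&z\end{pmatrix},\qquad\text{so that }\det B(z)=z+M_{ij}.$$
Let $A=\operatorname{diag}(B(0),B(-1),I)$ have order $k+1$. Alice inserts the copies of $M$, and Bob inserts the rest. Exactly one block is singular, and $A$ has rank $k$, so $\mathrm{OPT}=0$. A successful output omits a column of the singular block, which reveals $M_{ij}$. ∎

The instance in (a) also shows that volume sampling of $A$ cannot match Theorem 3.6. As the weight of the first block grows, a volume sample lies in that block with probability tending to one. Its ratio against $\mathrm{OPT}$ is then at least $(k+1)/(1+k/d^2)-o(1)$.

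## 5 Conclusion

We have shown that CSS with exactly $k$ columns admits the ratio $(1+\epsilon)(k+1)$ in one pass with $\tilde O(k^3)$ memory, and the ratio $k+\epsilon$ in linear time. For fixed $k$, the value $k+1$ is the threshold at which the required memory jumps from polylogarithmic to linear in $d$. The results are theoretical, and the powers of $1/\epsilon$ are large and have not been optimized. It remains open to close the gap between $\Omega(k^2)$ and $\tilde O(k^3)$, and to decide whether linear time allows a ratio below $k$ for matrices of every shape.

## A Appendix

### A.1 Missing Proofs

**Proof of Lemma 2.2.** Let $U$ be an orthonormal basis for the column space of $M_k$, and let $R=M-M_k$. Each of the following fails with probability at most $\delta$:
$$\|U^\top DU\|_2\le\delta,\quad\|U^\top DR\|_F\le\delta\|R\|_F,\quad\|R^\top DR\|_F\le\frac{\delta\|R\|_F^2}{\sqrt k},\quad|\operatorname{tr}R^\top DR|\le\delta\|R\|_F^2 .$$
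The first is property 1. The others follow from property 2 and Markov's inequality, using Minkowski's inequality for the trace.

Put $\bar P=I-P$ and $c=\|M\bar P\|_F^2$. Both $\|M_k\bar P\|_F^2$ and $\|R\|_F^2$ are at most $c$. We have
$$\|\Pi M\bar P\|_F^2-c=\operatorname{tr}(\bar PM_k^\top DM_k\bar P)+2\operatorname{tr}(\bar PM_k^\top DR)+\operatorname{tr}(R^\top DR)-\operatorname{tr}(PR^\top DR).$$
The four terms have absolute values at most $\delta c$, $2\delta c$, $\delta c$ and $\delta c$. ∎

**Proof of Lemma 3.1.** Put $B=\Pi A$. Apply Lemma 2.2 to $A$ with $\Pi$, and to $B^\top$ with $\Omega_1$. By the choice of $U$,
$$\|B-UU^\top B\|_F^2\le(1+O(\delta))\Delta_k(B)\le(1+O(\delta))\Delta .$$
With probability at least $1-\delta$, $\Omega_2$ preserves squared norms on the row space of $U^\top B$ within a factor $1\pm\delta$. Then $U^\top B$ has rank $r$, and $V$ has the same row space. Since $V\Omega_2^\top=W_1^\top$ has orthonormal rows, $\|VV^\top-I\|_2\le2\delta$. Finally,
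$$(1-5\delta)\|E\|_F^2\le\|B(I-V^\dagger V)\|_F^2\le\|B-UU^\top B\|_F^2 .\qquad∎$$

**Proof of Lemma 3.2.** Put $y_j=c_jv_j$. Since $1/u_j\le c_j^2\le4/u_j$, we have $\mathbb Ec_j^2\le4\delta\Lambda$. Also $\|V\|_F^2\le2k$. With probability $1-O(\delta)$, therefore,
$$\sum_j\|y_j\|^2\le k\Lambda,\qquad\sum_jc_j^2\|E_{:j}\|^2\le\Lambda\|E\|_F^2 .$$
Fix values $u_j$ for which this holds. Call $j$ *heavy* if $\|y_j\|^2\ge\tau/4$. There are at most $4k\Lambda/\tau$ heavy indices.

*Buckets without a heavy index.* For a bucket $i$, define the following sums over its non-heavy indices:
$$\alpha_i=\sum_j\|y_j\|^2,\qquad\beta_i=\sum_{j\ne j'}\|y_j\|^2\|y_{j'}\|^2,\qquad\gamma_i=\sum_{j\ne j'}\langle y_j,y_{j'}\rangle .$$
Pairwise independence of $h$ gives $\mathbb E\sum_i\beta_i\le k^2\Lambda^2/K\le\tau^2\delta^4$. Four-wise independence of the signs gives $\mathbb E\sum_i\gamma_i^2\le2\tau^2\delta^4$. So with probability $1-O(\delta)$, all buckets have $\beta_i\le\tau^2/8$ and $|\gamma_i|\le\tau/4$.

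From $\alpha_i^2\le\tau\alpha_i/4+\beta_i$ we get $\alpha_i\le\tau/2$. A bucket without a heavy index therefore has $\|VH_{:i}\|^2=\alpha_i+\gamma_i<\tau$, and is ignored.

*Buckets with a heavy index.* For heavy $j$, let $z_j=H_{:h(j)}-c_j\mathbf e_j$. Let $z_j^{(l,a)}$ be its restriction to the coordinates whose $l$-th digit is $a$. For any fixed $M$,
$$\mathbb E\|Mz_j\|^2\le\frac1K\sum_ic_i^2\|M_{:i}\|^2 .$$
For each $l$, the same bound holds for $\mathbb E\sum_a\|Mz_j^{(l,a)}\|^2$. By the choice of $K$,
$$\mathbb E\sum_{j\text{ heavy}}\Big(\|Vz_j\|^2+\sum_{l,a}\|Vz_j^{(l,a)}\|^2\Big)\le8\tau\delta^4,\qquad\mathbb E\sum_{j\text{ heavy}}\|Ez_j\|^2\le4\delta^4\|E\|_F^2 .$$
With probability $1-O(\delta)$, these two sums are at most $\tau\delta^3$ and $\delta^2\|E\|_F^2$.

On this event, each $Vz_j$ and $Vz_j^{(l,a)}$ has norm at most $2\delta^{3/2}\|y_j\|$. The digit rule applied to bucket $h(j)$ thus returns $j$. In particular, no two heavy indices share a bucket. Moreover, $\|Vx_j\|^2=(1\pm\delta)\|v_j\|^2$, so $p_j^-\le\hat p_j\le p_j^+$. Every member of $\mathcal J$ is heavy, which gives $w_j\le w_j^+$.

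Conversely, suppose that $u_j\le p_j^-$. Then $j$ is heavy and $\|VH_{:h(j)}\|^2\ge(1-\delta)\|v_j\|^2/u_j\ge\tau$. Its bucket is examined and $j$ is accepted, which gives $w_j\ge w_j^-$.

Finally, column $j$ of $X-X^*$ is $z_j/(c_j\sqrt{\hat p_j})$, and $c_j^2\hat p_j\ge\hat p_j/u_j\ge1$. The two noise bounds follow. ∎

**Proof of Lemma 3.3.** Indices with $v_j=0$ contribute nothing. Indices with $p_j^-=1$ have the constant weights $w_j^\pm=1$. Call the remaining indices *random*. They satisfy $\|v_j\|^2/p_j^-\le2\tau$. We also have $p_j^+/p_j^-=1+O(\delta)$, and $p-1/N\le\Pr[u_j\le p]\le p$ for $p\in[0,1]$. Hence $\mathbb Ew_j^+\le1+O(\delta)$, $\mathbb Ew_j^-\le1$, and
$$\mathbb E\sum_jw_j^-v_jv_j^\top\succeq(1-O(\delta))VV^\top-\frac{2\tau d}{N}I\succeq(1-O(\delta))I .$$

Let $Y=\sum_jY_j$, where $Y_j=(w_j^--\mathbb Ew_j^-)v_jv_j^\top$. Then $\|Y_j\|_2\le2\tau$ and $\|\sum_j\mathbb EY_j^2\|_2\le4\tau$. If the $u_j$ were fully independent, the matrix Bernstein inequality [24] would give
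$$\Pr[\|Y\|_2\ge x]\le2k\exp\Big(-\frac{x^2}{8\tau+4\tau x/3}\Big).$$
Integrating, and using $q\tau\le1$, we would obtain for an absolute constant $C$ that
$$\mathbb E\operatorname{tr}Y^q\le2k^2(C\sqrt{q\tau})^q=2(C\delta^{5/2})^q .$$
The left side depends only on $q$-wise marginals, so this bound also holds for our $u_j$. Since $q$ is even, Markov's inequality gives $\Pr[\|Y\|_2>\delta]=O(\delta)$. This proves the first claim.

Let $\mathcal W$ consist of the random indices with $\|E_{:j}\|^2>\delta^3p_j^-\|E\|_F^2$. Then $\sum_{j\in\mathcal W}p_j^-\le\delta^{-3}$, so
$$\sum_{j\in\mathcal W}\|v_j\|^2\le2\tau\delta^{-3}\le2\delta^2 .$$
Markov's inequality proves the second claim.

The sum in the third claim has mean at most $(1+O(\delta))\|E\|_F^2$. Its nonconstant terms are pairwise independent and lie in $[0,\delta^3\|E\|_F^2]$. Its variance is therefore $O(\delta^3\|E\|_F^4)$, and Chebyshev's inequality completes the proof. ∎

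**Proof of Lemma 3.4.** Multiply $Q$ and $Q'$ on the left by $M=(QQ^\top)^{-1/2}$. This does not change the distribution of $\mathcal I$. The matrices in the conclusion are recovered from the new ones by right multiplication by $M$, and $\|M\|_2\le1/\kappa\le2$. So it suffices to treat the case $QQ^\top=I$, $\kappa=1$ and $\|Q'-Q\|_F\le2\delta$.

We first remove the part of the perturbation inside the row space of $Q$. Put $B=Q'Q^\top$, so $\|B-I\|_2\le2\delta$. Then
$$Q''=B^{-1}Q'=Q+Z,\qquad Z=B^{-1}(Q'-Q)(I-Q^\top Q).$$
Thus $ZQ^\top=0$ and $\|Z\|_F=O(\delta)$.

For $L\subseteq[r]$, let $\xi_L$ and $\xi_L''$ be the exterior products of the rows of $Q$ and $Q''$ indexed by $L$. Their coordinates are the maximal minors of those rows. By the Cauchy–Binet formula,
$$\|\xi_L\|^2=\langle\xi_L,\xi_L''\rangle=1,\qquad\|\xi_L''\|^2=\det(I+Z_{L:}Z_{L:}^\top)\le e^{\|Z\|_F^2}.$$
Consequently, $\|\xi_L''-\xi_L\|=O(\delta)$, independently of $r$ and $p$. Taking $L=[r]$ gives
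$$\sum_{\mathcal I}(\det Q''_{\mathcal I}-\det Q_{\mathcal I})^2=O(\delta^2),\tag{5}$$
where the sum is over all $r$-sets.

Entry $(a,i)$ of $F_{\mathcal I}\operatorname{adj}(Q_{\mathcal I})$ is the determinant of $Q_{\mathcal I}$ with row $i$ replaced by row $a$ of $F_{\mathcal I}$. Up to a sign depending only on $i$, it is coordinate $\mathcal I$ of $F_{a:}\wedge\xi_{[r]\setminus\{i\}}$. For every vector $x$ and every element $\xi$ of the exterior algebra, $\|x\wedge\xi\|\le\|x\|\|\xi\|$. Also,
$$F'_{a:}\wedge\xi_L''-F_{a:}\wedge\xi_L=(F'_{a:}-F_{a:})\wedge\xi_L''+F_{a:}\wedge(\xi_L''-\xi_L).$$
Summing over $a$ and $i$ yields
$$\sum_{\mathcal I}\|F_{\mathcal I}\operatorname{adj}Q_{\mathcal I}\|_F^2\le r\phi^2,\qquad\sum_{\mathcal I}\|F'_{\mathcal I}\operatorname{adj}Q''_{\mathcal I}-F_{\mathcal I}\operatorname{adj}Q_{\mathcal I}\|_F^2=O(\delta^2r\phi^2).\tag{6}$$

A set $\mathcal I$ has probability $\det(Q_{\mathcal I})^2$. Hence $\mathbb E[\psi(\mathcal I)/\det(Q_{\mathcal I})^2]\le\sum_{\mathcal I}\psi(\mathcal I)$ for every $\psi\ge0$. The first bound in (6) now gives the expectation claim.

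By (5), (6) and Markov's inequality, the following hold together with probability $1-O(\sqrt\delta)$:
$$\Big|\frac{\det Q''_{\mathcal I}}{\det Q_{\mathcal I}}-1\Big|\le\sqrt\delta,\qquad\|F_{\mathcal I}Q_{\mathcal I}^{-1}\|_F\le\delta^{-1/4}\sqrt r\,\phi,\qquad\Big\|\frac{F'_{\mathcal I}\operatorname{adj}Q''_{\mathcal I}}{\det Q_{\mathcal I}}-F_{\mathcal I}Q_{\mathcal I}^{-1}\Big\|_F\le\sqrt{\delta r}\,\phi .$$
So $Q''_{\mathcal I}$ is invertible, and $F'_{\mathcal I}(Q''_{\mathcal I})^{-1}$ is within $O(\delta^{1/4}\sqrt r\,\phi)$ of $F_{\mathcal I}Q_{\mathcal I}^{-1}$. Finally, $(Q'_{\mathcal I})^{-1}=(Q''_{\mathcal I})^{-1}B^{-1}$ and $\|B^{-1}-I\|_2=O(\delta)$. This adds only $O(\delta^{3/4}\sqrt r\,\phi)$. ∎

**Proof of Corollary 3.7.** Assume $A\ne0$, and let $\Gamma$ be the minimum of $\Gamma_A(\{j\})$ over the nonzero columns. Clearly $\Delta\le\Gamma\le\mathrm{OPT}$.

We claim that $k\Gamma\le(k+1)\Delta$. Let $V$ now hold the top $k$ right singular vectors of $A$ as rows, and let $E=A-A_k$. Since $\|V\|_F^2=k$, some nonzero column $j$ has $v_j\ne0$ and $\|E_{:j}\|^2/\|v_j\|^2\le\Delta/k$. The matrix $A_k+E_{:j}v_j^\top V/\|v_j\|^2$ has rank at most $k$, and its $j$-th column is $A_{:j}$. Its squared distance to $A$ is at most $\Delta+\Delta/k$, which proves the claim.

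For a stored matrix, replace the estimation step of Theorem 3.6 with $t=1$ as follows. Compute $C=A\Omega^\top$ for a single CountSketch $\Omega$. By Lemma 2.2, with probability $1-O(\delta)$, all nonzero columns $a=A_{:j}$ simultaneously satisfy
$$\Delta_{k-1}(C-aa^\dagger C)=(1\pm5\delta)\Gamma_A(\{j\}).$$
These values are determined by the $m\times m$ matrices $C^\top C-C^\top aa^\top C/\|a\|^2$. Computing all of them takes $O(\mathrm{nnz}(A)m+nm^2+dm^3)$ time. Choose the minimizing column and complete it as before. By (4), the error is at most $(1+O(\epsilon))k\Gamma$ with probability at least $1/2$.

Run $\lceil\log_2((k+1)!/\epsilon)\rceil$ independent copies. Independently, run adaptive sampling, which has expected error at most $(k+1)!\,\Delta$ [13] and takes $O(\mathrm{nnz}(A)k+(n+d)k^2)$ time. Evaluate every solution exactly, in $O(\mathrm{nnz}(A)k+nk^2)$ time each, and return the best.

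All copies fail with probability at most $\epsilon/(k+1)!$. The expected error is therefore at most
$$(1+O(\epsilon))k\Gamma+\epsilon\Delta\le(1+O(\epsilon))\min\{k\,\mathrm{OPT},\ (k+1)\Delta\}.$$
Dividing $\epsilon$ by $O(k)$ completes the proof. ∎
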